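# The Order of Strict Local Pareto Minima in Piecewise Linear-Quadratic Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order conditions test whether a strict local Pareto minimum is of order two. We determine how large the order can be for data with no terms of degree higher than two. Suppose that the objectives and the inequality constraints are $N$ piecewise linear-quadratic functions on $\mathbb R^n$. If $N\le2$, the order is at most $2^N$ in every dimension, and this is sharp. For each fixed $N\ge3$, the largest possible order grows like $n^{N-1}$, up to factors depending only on $N$. The upper bounds need no convexity and no constraint qualification. The lower bound is reached with quadratic data and linearly independent constraint gradients. The same estimates hold for local Hölder error bounds. In particular, the exponent $2^{-N}$, known for convex quadratic inequalities, remains valid for two arbitrary quadratic inequalities or equations, while for three quadratic inequalities no exponent independent of the dimension exists.

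**Keywords** Nonsmooth multiobjective optimization · Strict local Pareto minimum of higher order · Quadratic systems · Hölder error bounds · Łojasiewicz inequality

**Mathematics Subject Classification** 90C29 · 90C20 · 90C31 · 14P10

## 1 Introduction

Strict local Pareto minima of a given order were introduced by Jiménez [2]. Those of order two are the subject of many necessary and sufficient conditions (see, for instance, [1,3,4]).

Constantin [1] obtained such conditions for locally Lipschitz data. In her Examples 3.1 and 4.1, she used them to show that certain strict minima are not of order two. There, strictness is supplied by a term of degree six or four, which second-order derivatives cannot see. This raises a question. If the data have no terms of degree higher than two, how far from two can the order of a strict minimum be?

We study this question for piecewise linear-quadratic data. Let $N$ be the total number of objectives and constraints, and let $n$ be the number of variables. The question is a special case of the error bound problem for quadratic systems: for which $\nu$ is the $\nu$-th power of the distance to the solution set locally bounded by a multiple of the residual?

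Wang and Pang [5] proved that $\nu=2^N$ suffices for convex quadratic inequalities. Luo and Sturm [6] proved that $\nu=2$ suffices for one arbitrary quadratic equation on a polyhedron. The conjecture that $2^N$ suffices without convexity goes back, to our knowledge, to their paper. Jiang and Li [7] obtained $\nu=4$ for the solution set of the trust region subproblem. The estimates for general polynomial systems [8–10] grow exponentially with $n$, even in degree two.

We show that the worst order, both for strict Pareto minima and for error bounds, is
$$
2\ \text{ if }N=1,\qquad 4\ \text{ if }N=2\text{ and }n\ge2,\qquad \Theta(n^{N-1})\ \text{ for each fixed }N\ge3 .
$$
Explicit constants are given in Corollary 5.1. Thus, the conjecture is true for two functions and false for three. Example 5.1 refutes it with three quadratic functions of six variables, two of which are convex.

For fixed $N$, the number of complex Karush–Kuhn–Tucker points of a generic quadratic program with $N-1$ constraints also grows like $n^{N-1}$ [11]. Our upper bound rests on a count of this kind. For $N=2$, real second-order necessary conditions keep the order far below the count. For $N\ge3$, a single real minimum can reach it, up to a factor depending on $N$.

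Section 2 contains the preliminaries. We prove the general upper bound in Sect. 3, the bound for two functions in Sect. 4, and the lower bound in Sect. 5.

## 2 Preliminaries

### 2.1 About the Order of a Minimum

The order converts accuracy in the objectives into accuracy in the decision variables. Suppose that $\bar x$ is a strict minimum of order $\nu$, and that a nearby feasible point exceeds each objective value of $\bar x$ by at most $\varepsilon$. Then, this point lies within $O(\varepsilon^{1/\nu})$ of $\bar x$. Many models have a large number of variables but only a few quadratic criteria and constraints, so it matters whether $\nu$ is governed by $N$ or by $n$.

### 2.2 Notations and Definitions

A *quadratic function* is a polynomial of degree at most two. A continuous function on $\mathbb R^n$ is *piecewise linear-quadratic* (PLQ), if $\mathbb R^n$ is a finite union of polyhedra on each of which the function is quadratic. PLQ functions are locally Lipschitz. An example is the sum of a quadratic function and an $\ell_1$ norm.

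We consider the problem
$$
\text{Minimize } (f_1(x),\dots,f_p(x))\ \text{ subject to } x\in D=\{x\in\Pi: g_i(x)\le0,\ i=1,\dots,m\},\tag{P}
$$
where $\Pi\subseteq\mathbb R^n$ is a polyhedron, $p\ge1$, $m\ge0$, and all $f_k$, $g_i$ are PLQ. We put $N=p+m$.

**Definition 2.1** (Jiménez [2], in an equivalent form) Let $\bar x\in D$.

(a) The point $\bar x$ is a strict local Pareto minimum, if $\max_k(f_k(x)-f_k(\bar x))>0$ for all $x\in D\setminus\{\bar x\}$ near $\bar x$.

(b) It is of order $\nu>0$, if there is $\alpha>0$ such that $\max_k(f_k(x)-f_k(\bar x))\ge\alpha|x-\bar x|^\nu$ for all $x\in D$ near $\bar x$.

We call the infimum of the numbers $\nu$ in (b) the *exact order* of $\bar x$.

We also consider systems of $N$ PLQ functions,
$$
S=\{x\in\Pi: F_j(x)\le0\ \ (j\le N_0),\quad F_j(x)=0\ \ (N_0<j\le N)\}.\tag{2.1}
$$
The residual $\rho(x)$ is the largest of the numbers $0$, $F_j(x)$ for $j\le N_0$, and $|F_j(x)|$ for $j>N_0$.

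**Definition 2.2** System (2.1) has an *error bound of order $\nu$* (that is, with Hölder exponent $1/\nu$) at $\bar x\in S$, if there is $C>0$ such that $\operatorname{dist}(x,S)^\nu\le C\rho(x)$ for all $x\in\Pi$ near $\bar x$.

**Remark 2.1** A strict local Pareto minimum is an isolated solution in $\Pi$ of the $N$ inequalities $f_k(x)-f_k(\bar x)\le0$, $g_i(x)\le0$. If these have an error bound of order $\nu$ at $\bar x$, then the minimum is of order $\nu$.

We write $a\lesssim b$ if $a\le Cb$, where $C$ does not depend on the running point or index. We use the following classical results.

**(T1)** (Łojasiewicz [12]) If $L$ is holomorphic near $y_0$ and $L(y_0)=0$, then $|L|\lesssim|\nabla L|^{1+\eta}$ near $y_0$ for some $\eta>0$. This follows from the real gradient inequality applied to $|L|^2$.

**(T2)** (Local parametrization [13, Chap. 1]) Let $V$ be a complex analytic set of pure dimension $l$, let $\Phi:V\to\mathbb C^l$ be holomorphic, and let $P$ be isolated in its fiber. Then, $P$ has arbitrarily small open neighborhoods $W$ in $V$ which $\Phi$ maps properly, with finite fibers, onto a polydisc centered at $\Phi(P)$. Outside a proper analytic subset of the polydisc, whose preimage is nowhere dense, this map is a finite holomorphic covering.

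**(T3)** (Multihomogeneous Bézout theorem [14]) Consider $n+r$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^r$, the $j$-th having degree at most $d_j$ in $x$ and at most $d_j'$ in $\lambda$. The number of isolated solutions is at most the coefficient of $A^nB^r$ in $\prod_j(d_jA+d_j'B)$.

**(T4)** (Yuan [15]) If the maximum of two real quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite.

Both upper bounds start from the next lemma, which is a smooth variant of the usual variational argument for error bounds.

**Lemma 2.1** *Let $\nu\ge2$, and suppose that (2.1) has no error bound of order $\nu$ at $\bar x=0\in S$. Then, there exist a linear subspace $Z\subseteq\mathbb R^n$, quadratic functions $q_0,\dots,q_r$ on $Z$ vanishing at $0$, with $r\le N-1$, points $y_l\to0$ in $Z$, and $C^2$ functions $\chi_l$ defined near $y_l$, such that*

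(a) $q_0(y_l)=\dots=q_r(y_l)=:\gamma_l>0$;

(b) *$y_l$ is a local minimizer of $\max_jq_j-\chi_l$ on $Z$;*

(c) *$|\nabla\chi_l(y_l)|=o(\gamma_l^{1-1/\nu})$ and $\nabla^2\chi_l(y_l)\to0$.*

**Proof** There are points $x_l\to0$ in $\Pi\setminus S$ such that, with $\delta_l=\operatorname{dist}(x_l,S)$, the numbers $\kappa_l=4\rho(x_l)^{1/\nu}/\delta_l$ tend to zero. Let $y_l$ minimize $\rho(y)^{1/\nu}+\kappa_l|y-x_l|^2/\delta_l$ over $\Pi$, and put $\gamma_l=\rho(y_l)$. Comparison with $y=x_l$ gives
$$
|y_l-x_l|\le\delta_l/2,\qquad \gamma_l^{1/\nu}\le\kappa_l\delta_l/4 .
$$
Hence, $y_l\to0$ and $\gamma_l>0$. Near $y_l$, define
$$
\chi_l(y)=\Big(\gamma_l^{1/\nu}+\frac{\kappa_l}{\delta_l}\big(|y_l-x_l|^2-|y-x_l|^2\big)\Big)^\nu .
$$
Then, $\rho\ge\chi_l$ on $\Pi$ near $y_l$, with equality at $y_l$. Differentiation gives
$$
|\nabla\chi_l(y_l)|\le\nu\kappa_l\gamma_l^{1-1/\nu},\qquad \|\nabla^2\chi_l(y_l)\|\le\nu^2\kappa_l^2\gamma_l^{1-2/\nu},
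$$
which proves (c).

The set $\Pi$ is a finite union of polyhedra on which all $F_j$ are quadratic. Along a subsequence, all $y_l$ lie in the relative interior of one face of one of them. This face contains $0$, so its affine hull is a subspace $Z$.

Since $\gamma_l>0$, for each $j$ at most one of $F_j$, $-F_j$ attains the maximum defining $\rho(y_l)$. Along a further subsequence, the functions attaining it do not depend on $l$. Let $q_0,\dots,q_r$ be the quadratic functions on $Z$ which represent them on the face. Then, $q_j(0)=\lim\gamma_l=0$, and $\rho=\max_jq_j$ near $y_l$ in $Z$. This gives (a) and (b). □

## 3 A General Upper Bound

In this section, we bound the order by a polynomial in $n$ of degree $N-1$. Put
$$
\beta(n,r)=2^r\binom{n+r}{r}.
$$

**Lemma 3.1** *Let $q_0,\dots,q_r$ be quadratic functions on $\mathbb C^n$, and let*
$$
L(x,\lambda)=q_0(x)+\sum_{j=1}^r\lambda_j\big(q_j(x)-q_0(x)\big).
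$$
*If $L(y_0)=0$, then $|L|\lesssim|\nabla L|^{1+1/\beta(n,r)}$ near $y_0$. The gradient is taken in all the variables $y=(x,\lambda)$.*

**Proof** Write $\beta=\beta(n,r)$ and $M=n+r$. We may assume $\nabla L(y_0)=0$. Suppose the contrary, so that there are points $y_l\to y_0$ with $|L(y_l)|>l\,|\nabla L(y_l)|^{1+1/\beta}$. By (T1), $a_l:=|\nabla L(y_l)|>0$ for large $l$. We may assume $\xi_l:=\nabla L(y_l)/a_l\to\xi_0$.

Let $V$ be the closure of
$$
V^\circ=\{(y,\xi,a)\in\mathbb C^M\times\mathbb C^M\times\mathbb C:\ a\ne0,\ a\xi=\nabla L(y)\}.
$$
It is an irreducible algebraic set of dimension $M+1$. The set $V_0=V\setminus V^\circ=V\cap\{a=0\}$ has dimension at most $M$ and contains $P=(y_0,\xi_0,0)$.

For a generic $M\times M$ matrix $E$, the map $(y,\xi)\mapsto\xi-Ey$ has finite fibers on $V_0$. Indeed, the points at infinity of $V_0$ form a set of dimension at most $M-1$ in $\mathbb P^{2M-1}$, and a generic projective subspace of dimension $M-1$ misses this set. Therefore, (T2) applies to $\Phi(y,\xi,a)=(\xi-Ey,a)$ at $P$. It gives a branched covering $\Phi:W\to\Delta$, with $e$ sheets, say. We take $W$ bounded and so small that (T1) holds on its projection to the $y$-space.

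The $e$ points above a generic $(c,a)\in\Delta$ give distinct isolated solutions $y$ of
$$
\nabla L(y)=a(Ey+c).
$$
The first $n$ equations have degree at most one in $x$ and at most one in $\lambda$. The other $r$ have degree at most two in $x$ and at most one in $\lambda$. By (T3), $e$ is at most the coefficient of $A^nB^r$ in $(A+B)^n(2A+B)^r$. Hence, $e\le\beta$.

The function $h=L(y)/a$ is holomorphic on $W\cap V^\circ$, and (T1) gives $|h|\lesssim|a|^\eta$. The elementary symmetric functions of the $e$ values of $h$ on a fiber are bounded and holomorphic outside a proper analytic subset of $\Delta$. By Riemann's extension theorem, they extend holomorphically to $\Delta$. The extensions vanish on $\{a=0\}$, so they are $O(|a|)$ near $\Phi(P)$.

Thus, near $P$, $h$ is a root of a monic polynomial of degree $e$ whose other coefficients are $O(|a|)$. This holds at the unbranched points, and then on $W\cap V^\circ$ by continuity. It follows that $|h|\lesssim|a|^{1/e}\le|a|^{1/\beta}$ near $P$. At $(y_l,\xi_l,a_l)$, we get $|L(y_l)|\lesssim a_l^{1+1/\beta}$, a contradiction. □

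**Theorem 3.1** *System (2.1) has an error bound of order*
$$
\nu=1+2^{N-1}\binom{n+N-1}{N-1}
$$
*at each of its solutions. Every strict local Pareto minimum of (P) is of this order.*

**Proof** Write $\beta=\beta(n,N-1)$, so that $\nu=1+\beta$. Suppose that the error bound fails at a solution, which we translate to $0$, and apply Lemma 2.1. Form $L$ from $q_0,\dots,q_r$ on the complexification of $Z$.

By (b), $\nabla\chi_l(y_l)$ is a convex combination of the vectors $\nabla q_j(y_l)$, all gradients being taken on $Z$. Together with (a), this gives $\lambda_l\in[0,1]^r$ such that
$$
L(y_l,\lambda_l)=\gamma_l,\qquad\nabla_xL(y_l,\lambda_l)=\nabla\chi_l(y_l),\qquad\nabla_\lambda L(y_l,\lambda_l)=0 .
$$
We may assume $\lambda_l\to\bar\lambda$. We have $L(0,\bar\lambda)=0$ and $\beta(\dim Z,r)\le\beta$. Since $(1-1/\nu)(1+1/\beta)=1$, Lemma 3.1 and (c) yield
$$
\gamma_l\lesssim|\nabla\chi_l(y_l)|^{1+1/\beta}=o(\gamma_l),
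$$
a contradiction. The last assertion follows from Remark 2.1. □

**Remark 3.1** The bound does not depend on the number of pieces of the data or on the number of facets of $\Pi$. For $N=1$, it equals $2$, as in [6]. For fixed $N$, it replaces the exponential estimates of [8–10] by a polynomial one.

The passage from a maximum to a Lagrangian is used in [9], and the count of solutions is of the type made in [11]. The set $V$ is the deformation to the normal cone. Bounding the multiplicities of that cone by a degree is the method of Ein and Lazarsfeld [16] for the effective Nullstellensatz.

## 4 Problems with Two Functions

In this section, we remove the dependence on the dimension for $N=2$. Symmetric matrices are identified with bilinear forms.

**Lemma 4.1** *Let $G$ and $H$ be real symmetric matrices of the same size, where $G$ has at most one negative eigenvalue, counted with multiplicity. There is no bounded sequence $X_l$, together with real numbers $\mu_l\to0$, such that*
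$$
H(X_l,X_l)=0,\qquad\gamma_l:=G(X_l,X_l)>0,\qquad\varepsilon_l:=|(G+\mu_lH)X_l|=o(\gamma_l^{3/4}).
$$

**Proof** Suppose that such sequences exist. We omit the index $l$.

Let $K_2=\{V\in\ker G:H(V,\ker G)=0\}$, and write $\ker G=K_1\oplus K_2$. The form $H$ is nondegenerate on $K_1$. Hence, the $H$-orthogonal complement of $K_1$ is complementary to $K_1$, and it contains $K_2$. Write it as $E\oplus K_2$. On $E$, the form $G$ is nondegenerate and has at most one negative square. Decompose
$$
X=Y+X_1+X_2\in E\oplus K_1\oplus K_2 .
$$

From $GY=GX$, we get $|Y|\lesssim\varepsilon+|\mu|$, and so $\gamma=G(Y,Y)\lesssim\varepsilon^2+\mu^2$. Since $\varepsilon^2=o(\gamma)$, it follows that $\gamma\lesssim\mu^2$. Passing to a subsequence, and changing the signs of $H$ and $\mu$ if needed, we may assume $\mu>0$. Then,
$$
\varepsilon^2/\mu=o(\gamma).\tag{4.1}
$$

Put $M=G+\mu H$ and $E_0=\{V\in E:H(V,K_2)=0\}$. We have $|M(X,V)|\le\varepsilon|V|$ for every $V$. Taking $V\in K_1$, and then $V\in K_2$, gives
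$$
|X_1|\lesssim\varepsilon/\mu,\qquad\operatorname{dist}(Y,E_0)\lesssim\varepsilon/\mu.\tag{4.2}
$$
For small $\mu$, the form $M$ is uniformly nondegenerate on $E$, with the same signature as $G$. Define $W\in E$ by
$$
M(W,V)=-\mu H(X_2,V)\quad\text{for all }V\in E.
$$
Then, $M(Y-W,V)=M(X,V)$ for $V\in E$, so $|Y-W|\lesssim\varepsilon$. Since $H(X,X)=0$,
$$
\begin{aligned}
\gamma=M(X,X)&=M(Y,Y)+2\mu H(X_2,Y)+\mu H(X_1,X_1)\\
&=M(Y-W,Y-W)-M(W,W)+O(\varepsilon^2/\mu).
\end{aligned}
$$
By (4.1), $M(W,W)<0$ for large $l$. Consequently,
$$
\gamma+\mu H(Y,Y)=M(Y,Y)\lesssim\varepsilon|Y|+\varepsilon^2.\tag{4.3}
$$

The subspace $E_0$ is $M$-orthogonal to the negative vector $W$. On $E$, the form $M$ is nondegenerate with at most one negative square, so it is positive definite on $E_0$. Fix one term $\mu_*$ of the sequence for which this holds, and consider later terms with $\mu\le\mu_*$. Using (4.2), then $\gamma>0$, and then (4.3), we obtain, for some constants $C,C'>0$,
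$$
\begin{aligned}
|Y|^2&\le C\big(\gamma+\mu_*H(Y,Y)\big)+C'(\varepsilon/\mu)^2\\
&\le C\frac{\mu_*}{\mu}\big(\gamma+\mu H(Y,Y)\big)+C'(\varepsilon/\mu)^2
\lesssim\frac{\varepsilon}{\mu}|Y|+\Big(\frac{\varepsilon}{\mu}\Big)^2 .
\end{aligned}
$$
Thus, $|Y|\lesssim\varepsilon/\mu$. Now (4.3) gives $\gamma\lesssim\varepsilon^2/\mu$, which contradicts (4.1). □

**Theorem 4.1** *If $N=2$, then system (2.1) has an error bound of order four at each of its solutions. If $p+m=2$, then every strict local Pareto minimum of (P) is of order four.*

**Proof** Suppose that the error bound fails at $0$, and apply Lemma 2.1 with $\nu=4$. All derivatives below are taken on $Z$.

If $r=0$, then $\nabla q_0(y_l)=\nabla\chi_l(y_l)$. Lemma 3.1 gives $\gamma_l\lesssim|\nabla q_0(y_l)|^2=o(\gamma_l^{3/2})$, which is impossible. So $r=1$. Put $h=q_1-q_0$.

We claim that there is $\lambda_l\in[0,1]$ such that, at $y_l$, the function $q_0+\lambda_lh-\chi_l$ has zero gradient and a Hessian with at most one negative eigenvalue. A multiplier $\lambda_l\in[0,1]$ giving zero gradient exists by Lemma 2.1(b). There are two cases.

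(i) Let $\nabla h(y_l)\ne0$. Then, $y_l$ locally minimizes $q_0-\chi_l$ on the smooth hypersurface $\{h=0\}$, and $\lambda_l$ is its unique multiplier. The Hessian is positive semidefinite on the tangent hyperplane, and the claim follows.

(ii) Let $\nabla h(y_l)=0$. Then, both $q_0-\chi_l$ and $q_1-\chi_l$ have zero gradient at $y_l$. By Lemma 2.1(b), the maximum of their Hessian forms is nonnegative. We choose $\lambda_l$ by (T4).

We may assume $\lambda_l\to\bar\lambda$. By Lemma 2.1(c), the function $q=q_0+\bar\lambda h$ has zero gradient at $0$, and its Hessian has at most one negative eigenvalue. Since $q(0)=0$, it is a quadratic form.

Let $G$ and $H$ be the symmetric matrices on $\mathbb R\times Z$ which homogenize $q$ and $h$. Then, $G$ has at most one negative eigenvalue. Put $X_l=(1,y_l)$ and $\mu_l=\lambda_l-\bar\lambda$. We have $H(X_l,X_l)=0$, $G(X_l,X_l)=\gamma_l$, and
$$
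(G+\mu_lH)X_l=\Big(\gamma_l-\tfrac12\langle y_l,\nabla\chi_l(y_l)\rangle,\ \tfrac12\nabla\chi_l(y_l)\Big)=o(\gamma_l^{3/4}).
$$
This contradicts Lemma 4.1. The assertion about (P) follows from Remark 2.1. □

**Remark 4.1** Theorem 4.1 contains the error bound of order four of Jiang and Li [7]. There, one inequality describes a ball, and the other describes the optimal level of a quadratic objective on that ball. Here, both functions may be nonconvex and nonsmooth, either may define an equation, and any number of linear constraints may be present.

**Example 4.1** For $n\ge2$, take $x_2^2+\dots+x_n^2$ as an objective, and $x_1^2-x_2$ as a second objective or as a constraint. The origin is a strict local Pareto minimum. The curve $(t,t^2,0,\dots,0)$ shows that its exact order is at least four. So Theorem 4.1 is sharp.

## 5 Problems with Three or More Functions

In this section, we show that the power $n^{N-1}$ in Theorem 3.1 is attained for every $N\ge3$.

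**Theorem 5.1** *Let $p\ge1$, $m\ge0$, and $N=p+m\ge3$. Let $d\ge2$ be even, and let $n\ge2(N-1)^2(d+1)$. There is a problem (P), with $\Pi=\mathbb R^n$ and quadratic data, which has a strict local Pareto minimum $\bar x$ of exact order at least $2d^{N-1}$.*

*Moreover, all constraints are active at $\bar x$, any $N-1$ of the $N$ gradients at $\bar x$ are linearly independent, and a combination of the $N$ gradients with positive coefficients vanishes.*

**Proof** Put $s=N-2\ge1$. We construct quadratic functions $G,h_0,\dots,h_s$ such that $G$ has a very flat strict minimum on $\mathcal M=\{h_0=\dots=h_s=0\}$. The construction involves $s+1$ scalar parameters $u_1,\dots,u_s,\sigma-1$. Along a suitable curve, each is bounded by a multiple of the $d$-th power of the preceding one.

*Step 1: A flat rational function.* Let $\mathrm i$ be the imaginary unit. For $j=1,\dots,d$, put
$$
\tau_j=\cot\frac{(2j-1)\pi}{2d},\qquad c_j=\frac{1+\tau_j^2}{d},\qquad\varphi(\zeta)=\sum_{j=1}^d\frac{c_j}{\zeta-\mathrm i\tau_j}.
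$$
Let $B(\zeta)=(\zeta-1)/(\zeta+1)$. The numbers $\omega_j=B(\mathrm i\tau_j)$ are the $d$-th roots of $-1$, and
$$
\frac{\omega_j+B}{\omega_j-B}=\frac{1+\tau_j^2}{\zeta-\mathrm i\tau_j}-\mathrm i\tau_j .
$$
Averaging over $j$ and using $\sum_j\tau_j=0$, we get
$$
\varphi(\zeta)=\frac{1-B^d}{1+B^d}=1-2^{1-d}(\zeta-1)^d+O(|\zeta-1|^{d+1}).\tag{5.1}
$$

*Step 2: The variables.* We form a finite index set $J$. Each $j\in J$ has a weight $c_j>0$, a real number $\tau_j$, and a level $b(j)\in\{1,\dots,s+1\}$.

- For each $b=1,\dots,s+1$, there is a set $J_b$ of $d$ indices of level $b$, carrying the pairs $(c_j,\tau_j)$ of Step 1.
- For each $b=2,\dots,s$, there is one further index $j_b$ of level $b$, with $c_{j_b}=\tau_{j_b}=1$.

The variable is $x=(u,z,w)$. Here, $u\in\mathbb R^s$, $z\in\mathbb C^J$, and $w=(w_{jl})$ has complex entries indexed by $j\in J$ and $l\in\{1,\dots,s\}\setminus\{b(j)\}$. We set $u_{s+1}=0$. The number of real variables is at most
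$$
2(s+1)|J|+s\le2(s+1)^2(d+1).
$$
Equip $\mathbb C^J$ with the real inner product $\langle z,z'\rangle=\operatorname{Re}\sum_jc_jz_j\overline{z'_j}$ and its norm $\|\cdot\|$. Define
$$
\Gamma=\sum_{j\in J}\frac{c_j}{1+\tau_j^2}=s+1+\frac{s-1}2,\qquad\sigma(z)=\frac1\Gamma\sum_{j\in J}c_j\operatorname{Re}z_j ,
$$
and the affine functions
$$
a_b=\sum_{j\in J_b}c_j\operatorname{Re}z_j-1\quad(1\le b\le s+1),\qquad e_b=\operatorname{Re}z_{j_b}-\tfrac12\quad(2\le b\le s),
$$
$$
\ell_b=a_b+e_{b+1}\quad(1\le b<s),\qquad\ell_s=a_{s+1}.
$$
They satisfy the identity
$$
\Gamma(\sigma(z)-1)=a_s+\ell_1+\dots+\ell_s.\tag{5.2}
$$

*Step 3: The quadratic functions.* Put $v_j=1-\mathrm i(u_{b(j)}-\tau_j)z_j$ and
$$
\Psi(u,z,w)=\|v\|^2-\Gamma\sigma(z)^2+\sum_{j,l}c_j|w_{jl}-u_lz_j|^2+\sum_{b=1}^s\ell_b(z)^2 .
$$
We have $\langle v,z\rangle=\Gamma\sigma(z)$. Therefore,
$$
\|v\|^2-\Gamma\sigma(z)^2=\|v-\sigma(z)z\|^2\quad\text{whenever }\|z\|^2=\Gamma.\tag{5.3}
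$$
In particular, $\Psi\ge0$ whenever $\|z\|^2=\Gamma$. For $\sigma>0$, the equation $v=\sigma z$ is equivalent to
$$
z_j=\frac1{\sigma+\mathrm i(u_{b(j)}-\tau_j)},\qquad j\in J.\tag{5.4}
$$

The part of $\Psi$ of degree two in $u$ is $|u|^2\|z\|^2$; the terms containing $w$ were included for this purpose. Hence,
$$
\Psi=G_0(z,w)-2\sum_{l=1}^su_lG_l(z,w)+|u|^2\|z\|^2
$$
with real quadratic functions $G_0,\dots,G_s$. Define
$$
h_0=\|z\|^2-\Gamma,\qquad h_l=\Gamma u_l-G_l\quad(1\le l\le s),\qquad G=G_0-\Gamma|u|^2 .
$$
A point belongs to $\mathcal M$ if and only if $\|z\|^2=\Gamma$ and $u$ is the unique minimizer of $\Psi(\cdot,z,w)$. On $\mathcal M$, we have $G=\Psi\ge0$.

Let $\bar x$ be given by $u=0$, $w=0$, and $z_j=1/(1-\mathrm i\tau_j)$. At this point, $\|z\|^2=\Gamma$, $\sigma(z)=1$, and $\Psi=0$. So $\bar x\in\mathcal M$ and $G(\bar x)=0$. The gradients of $h_0,\dots,h_s$ at $\bar x$ are linearly independent, because $u_l$ occurs only in $h_l$ and $\nabla h_0(\bar x)\ne0$.

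*Step 4: The minimum is strict.* If $z$ is given by (5.4), with $(\sigma,u)$ near $(1,0)$, then
$$
a_b=\operatorname{Re}\varphi(\sigma+\mathrm iu_b)-1,\qquad e_b=\frac{\sigma}{\sigma^2+(u_b-1)^2}-\frac12=\frac{u_b}2+O\big(u_b^2+(\sigma-1)^2\big).\tag{5.5}
$$
Let $x\in\mathcal M$ be near $\bar x$, with $G(x)=0$. By (5.3), formula (5.4) holds with $\sigma=\sigma(z)$, all $\ell_b$ vanish, and $w_{jl}=u_lz_j$. From $\ell_s=\varphi(\sigma)-1=0$ and (5.1), we get $\sigma=1$. Then, (5.2) gives $a_s=0$.

Since $d$ is even and $\sigma=1$, (5.1) gives
$$
a_b=\pm2^{1-d}u_b^d+O(|u_b|^{d+1}).
$$
So $a_b=0$ implies $u_b=0$. If $b\ge2$, this implies $e_b=0$, and then $a_{b-1}=0$. By descending induction, $u=0$. Thus, $x=\bar x$.

*Step 5: The minimum is flat.* Now regard $(\sigma,u)$ as independent parameters, and define $z$ by (5.4). Consider the $s$ equations
$$
a_b+e_{b+1}=0\quad(1\le b<s),\qquad\Gamma(\sigma-1)-a_s-a_{s+1}=0.\tag{5.6}
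$$
By (5.1) and (5.5), their Jacobian with respect to $(u_2,\dots,u_s,\sigma)$ at $\sigma=1$, $u=0$ is $\operatorname{diag}(\frac12,\dots,\frac12,\Gamma)$. So they have a smooth solution through this point, parametrized by $u_1=t$.

Along this solution, (5.2) gives $\sigma(z)=\sigma$. Since (5.4) implies $\operatorname{Re}z_j=\sigma|z_j|^2$, it follows that $\|z\|^2=\Gamma$. With $w_{jl}=u_lz_j$, we get from (5.3)
$$
\Psi=\ell_s^2\lesssim|\sigma-1|^{2d}.
$$

The last equation in (5.6) gives $|\sigma-1|\lesssim|u_s|^d+|\sigma-1|^d$, and hence $|\sigma-1|\lesssim|u_s|^d$. Suppose that $|\sigma-1|\lesssim|u_{b+1}|^d$ for some $b<s$. The $b$-th equation then gives
$$
|u_{b+1}|\lesssim|u_b|^d+u_{b+1}^2 .
$$
So $|u_{b+1}|\lesssim|u_b|^d$, and also $|\sigma-1|\lesssim|u_b|^d$. By descending induction,
$$
|\sigma-1|\lesssim|t|^{d^s},\qquad\Psi\lesssim|t|^{2d^{s+1}} .
$$
Keep $z$ and $w$, and replace $u$ by the minimizer of $\Psi(\cdot,z,w)$. This yields a continuous curve $x(t)\in\mathcal M$, with $x(0)=\bar x$, such that
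$$
G(x(t))\lesssim|t|^{2d^{N-1}},\qquad|t|\lesssim|x(t)-\bar x|.\tag{5.7}
$$
The second estimate follows from (5.4) for any $j\in J_1$. To reach dimension exactly $n$, we introduce further variables, add their squares to $G$, and set them equal to zero on the curve.

*Step 6: Passage to problem (P).* Take $f_1=G-\Lambda\sum_{l=0}^sh_l$, with a large constant $\Lambda$. Use $p-1$ of the functions $h_l$ as the other objectives, and the remaining $m$ as the constraints. All $N$ functions vanish at $\bar x$.

Suppose that they are all nonpositive at a point $x$ near $\bar x$. Put $R=\sum_l|h_l(x)|$, so that $G(x)\le-\Lambda R$. Since the vectors $\nabla h_l(\bar x)$ are independent, there is $x'\in\mathcal M$ with $|x'-x|\lesssim R$. Hence,
$$
0\le G(x')\le G(x)+CR\le(C-\Lambda)R,
$$
where $C$ does not depend on $\Lambda$. For $\Lambda>C$, we get $x\in\mathcal M$ and $G(x)=0$, so $x=\bar x$ by Step 4. Thus, $\bar x$ is a strict local Pareto minimum.

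The curve $x(t)$ is feasible, and the largest objective on it equals $G(x(t))$. By (5.7), the exact order is at least $2d^{N-1}$.

Finally, Lagrange's rule gives $\nabla G(\bar x)=\sum_l\theta_l\nabla h_l(\bar x)$ for some real $\theta_l$. So
$$
\nabla f_1(\bar x)+\sum_l(\Lambda-\theta_l)\nabla h_l(\bar x)=0 .
$$
Taking $\Lambda>\max_l\theta_l$ proves the assertions about the gradients. □

Let $\Omega(p,m,n)$ be the supremum of the exact orders of strict local Pareto minima over all problems (P). Let $\mathcal E(N,n)$ be the infimum of the numbers $\nu$ such that every system (2.1) has an error bound of order $\nu$ at each of its solutions.

**Corollary 5.1** *Let $N=p+m$. If $N=1$, then $\Omega=\mathcal E=2$. If $N=2$ and $n\ge2$, then $\Omega=\mathcal E=4$. If $N\ge3$ and $n\ge12(N-1)^2$, then*
$$
2\left(\frac{n}{4(N-1)^2}\right)^{N-1}\le\Omega(p,m,n)\le\mathcal E(N,n)\le1+2^{N-1}\binom{n+N-1}{N-1}.
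$$
*The same statements hold if only quadratic data, inequalities, and $\Pi=\mathbb R^n$ are admitted.*

**Proof** Remark 2.1 gives $\Omega\le\mathcal E$. The upper bounds are Theorems 3.1 and 4.1. For $N\le2$, the lower bounds come from the objective $|x|^2$ and from Example 4.1. For $N\ge3$, let $d$ be the largest even integer with $2(N-1)^2(d+1)\le n$. Then,
$$
d\ge\frac{n}{2(N-1)^2}-3\ge\frac{n}{4(N-1)^2},
$$
and Theorem 5.1 applies. □

If only unbounded order is wanted, a much smaller construction suffices. It uses the familiar fact that the least singular value of $T-uI$, for a nilpotent Jordan block $T$ of size $k$, behaves like $|u|^k$ [17].

**Example 5.1** Let $k\ge2$, $x=(z,u)\in\mathbb R^k\times\mathbb R$, and $Tz=(z_2,\dots,z_k,0)$. With the Euclidean inner product, put
$$
h_0=|z|^2-1,\qquad h_1=u-\langle z,Tz\rangle,\qquad G=|Tz|^2-u^2 .
$$
We minimize the concave function $f=G-3h_0$, subject to the convex constraints
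$$
g_1=h_0+h_1\le0,\qquad g_2=h_0-h_1\le0 .
$$
Let $\bar x=((1,0,\dots,0),0)$.

On $D$, we have $h_0\le-|h_1|$, and so $|u|\le|h_1|+|z|^2\le1$. Put $y=Tz-uz$. The identity $G+u^2h_0+2uh_1=|y|^2$ gives
$$
f\ge|y|^2+|h_0|\quad\text{on }D .
$$
So $\bar x$ is a global minimizer, with $f(\bar x)=0$. Moreover,
$$
\sum_{j=1}^ku^{k-j}y_j=-u^kz_1,\qquad z_{j+1}=y_j+uz_j\ \ (j<k),\qquad z_1^2-1=h_0-\sum_{j\ge2}z_j^2 .
$$
These relations give $|x-\bar x|\lesssim f(x)^{1/(2k)}$ for $x\in D$ near $\bar x$.

Conversely, let $z$ be the normalization of $(1,t,\dots,t^{k-1})$, and let $u=\langle z,Tz\rangle$. Then, $g_1=g_2=0$, $|t|\lesssim|x-\bar x|$ for small $t$, and
$$
f=|Tz-uz|^2\le|Tz-tz|^2\le t^{2k}.
$$
Therefore, the exact order is $2k=2n-2$. For $n=6$, it equals $10$, so the three inequalities $f\le0$, $g_1\le0$, $g_2\le0$ have no error bound of order $2^3$ at $\bar x$.

The constraint gradients at $\bar x$ are independent, both multipliers equal $3/2$, and the Lagrangian is $G$. The Hessian form of $G$ vanishes at the critical direction whose $z_2$- and $u$-components are one and whose other components are zero. Thus, the strict second-order inequality of [1, Theorem 4.1] fails in the same way for every $k$, while the exact order runs through $4,6,8,\dots$ □

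## 6 Conclusions

We determined the worst order of strict local Pareto minima, and of local error bounds, for $N$ piecewise linear-quadratic functions of $n\ge2$ variables. It equals $2^N$ for $N\le2$. For each fixed $N\ge3$, it grows like $n^{N-1}$, even for quadratic data with linearly independent constraint gradients. Hence, among problems classified by the number of functions, a bound independent of the dimension exists exactly when $N\le2$. The best constants in Corollary 5.1, as functions of $N$, are not determined here.

## References

1. Constantin, E.: Second-order optimality conditions in locally Lipschitz inequality-constrained multiobjective optimization. J. Optim. Theory Appl. **186**, 50–67 (2020)
2. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
3. Feng, M., Li, S.: On second-order optimality conditions for continuously Fréchet differentiable vector optimization problems. Optimization **67**, 2117–2137 (2018)
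4. An, D.T.V., Tuyen, N.V.: On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions. arXiv:2412.19557
5. Wang, T., Pang, J.-S.: Global error bounds for convex quadratic inequality systems. Optimization **31**, 1–12 (1994)
6. Luo, Z.-Q., Sturm, J.F.: Error bounds for quadratic systems. In: Frenk, H., Roos, K., Terlaky, T., Zhang, S. (eds.) High Performance Optimization, pp. 383–404. Kluwer, Dordrecht (2000)
7. Jiang, R., Li, X.: Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. Math. Oper. Res. **47**, 3025–3050 (2022)
8. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar. **38**, 213–221 (1999)
9. Li, G., Mordukhovich, B.S., Phạm, T.S.: New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. Math. Program. **153**, 333–362 (2015)
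10. Basu, S., Mohammad-Nezhad, A.: Improved effective Łojasiewicz inequality and applications. Forum Math. Sigma **12** (2024)
11. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502 (2009)
12. Łojasiewicz, S.: Ensembles semi-analytiques. IHES, Bures-sur-Yvette (1965)
13. Chirka, E.M.: Complex Analytic Sets. Kluwer, Dordrecht (1989)
14. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput. **24**, 101–113 (1987)
15. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
16. Ein, L., Lazarsfeld, R.: A geometric effective Nullstellensatz. Invent. Math. **137**, 427–448 (1999)
17. Trefethen, L.N., Embree, M.: Spectra and Pseudospectra. Princeton University Press, Princeton (2005)
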